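\documentclass[11pt]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,fullpage,hyperref}

\newcommand{\bs}[1]{\boldsymbol{\mathbf{#1}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\Sg}{{\bs\Sigma}}
\newcommand{\tk}{\tilde{\kappa}}
\newcommand{\va}{\bs a}
\newcommand{\vx}{\bs x}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\med}{median}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

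\title{Minimax-Optimal Single-Pass SGD for Generalized Linear Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the minimax excess risk of generalized linear prediction under fourth-moment conditions, and attain it in one pass. Let $\alpha$ be the condition number of the loss, $\kappa$ and $\tk$ the condition number and statistical condition number of the data, and $\sigma^2$ the normalized gradient noise at the minimizer. Our algorithm has excess risk $\cO\big(\frac{\sigma^2}{n}(1+\alpha\sqrt{\tk/n})\big)$ after $n\geq\tilde\Omega(\sqrt{\alpha\kappa\tk})$ samples, with memory and time per sample nearly linear in the dimension. We prove that no estimator improves on this rate by more than a constant. The best previous guarantee, due to \citet{chen2026}, needs a further $\alpha^2\tk$ samples and contains a mis-specification term. Our bound has neither. The main idea is to smooth the loss of each sample in proportion to its leverage score, which we estimate from the stream. We also show that $\sqrt{\alpha\kappa\tk}$ samples are necessary for span methods in an explicit range of parameters.
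\end{abstract}

\section{Introduction}
Generalized linear prediction is the problem
\begin{equation}
 \min_{\vx\in\bbR^d}F(\vx)=\E_{(\va,b)\sim\mathcal D}\,\ell(\va^\top\vx,b),\tag{GLP}\label{eq:glp}
\end{equation}
in which the distribution $\mathcal D$ is seen only through independent samples. We take the loss to be $\mu_\ell$-strongly convex and $L_\ell$-smooth in its first argument, and put $\alpha=L_\ell/\mu_\ell$. A streaming algorithm reads each sample once and cannot afford to store the data or a $d\times d$ matrix.

The usual benchmark for such an algorithm is the statistical rate $\sigma^2/n$. Here $\sigma^2=\tr(\Sg^{-1}\bs Q)/\mu_\ell$, where $\Sg=\E\va\va^\top$ and $\bs Q$ is the gradient covariance at the minimizer. At this rate, excess risk $\varepsilon$ costs
\[
 N=\sigma^2/\varepsilon
\]
samples. Known streaming guarantees add several terms to $N$. These depend on $\alpha$ and on two condition numbers $\tk\leq\kappa$ of the data (Section~\ref{sec:setup}), and they dominate when the loss is ill-conditioned. This paper asks which of these terms are forced by statistics, which by streaming, and which can be removed.

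\subsection{Review: Previous Results}
\paragraph{Least Squares and Variance Reduction.}
For well-specified least squares, the accelerated SGD of \citet{jain2018} needs $\tilde\cO(\sqrt{\kappa\tk}+N)$ samples. General losses were treated by variance reduction \citep{frostig2015,li2022}. As computed by \citet{chen2026}, those bounds contain a term of order at least $\alpha^2\kappa$ when specialized to \eqref{eq:glp}.

\paragraph{Momentum for Generalized Linear Prediction.}
The closest work, and to our knowledge the best bound under the present assumptions, is that of \citet{chen2026}. Their algorithm SADA nests an accelerated least-squares solver inside an accelerated proximal method in the geometry of $\Sg$. With $\mu=\lambda_{\min}(\Sg)$, its sample complexity is
\begin{equation}
 \tilde\cO\bigg(\sqrt{\alpha\kappa\tk}+\alpha^2\tk+N+\Big(\frac{\alpha^2\tk^2\tr\bs Q}{L_\ell\mu\varepsilon}\Big)^{1/3}\bigg).\label{eq:sada}
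\end{equation}
The last term is attributed to model mis-specification. They prove a matching lower bound for the term $N$ only. Their theorem guarantees no progress until $n$ is of order $\alpha^2\tk$.

\subsection{Our Results and Implications}
Under the same assumptions, we obtain the sample complexity
\begin{equation}
 \tilde\cO\big(\sqrt{\alpha\kappa\tk}\big)+\cO\Big(N+(\alpha^2\tk)^{1/3}N^{2/3}\Big).\label{eq:ours}
\end{equation}
The last term is a weighted geometric mean of $\alpha^2\tk$ and $N$, so up to logarithms \eqref{eq:ours} never exceeds \eqref{eq:sada}. The gain can be polynomial. For $\kappa\asymp\tk\asymp N\asymp d$, the bound drops from $\alpha^2d$ to $\alpha^{2/3}d$. There is also no mis-specification term.

Two lower bounds accompany this result. The $\cO(\cdot)$ part of \eqref{eq:ours} is necessary for \emph{every} estimator, streaming or not, once it exceeds a constant multiple of $\tk$ (Theorem~\ref{thm:minimax}). The first term is necessary for span methods when $N>4\alpha\tk$ and $32\tk\leq\alpha\kappa\leq\tk^3$ (Theorem~\ref{thm:span}). That class contains SGD, SADA and our algorithm.

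Our algorithm stores $\cO(\ln(4\alpha\kappa))$ vectors, where SADA stores $\cO(1)$, and its time per sample is larger by the same factor. A special case with no such overhead still removes the last term of \eqref{eq:sada} (Section~\ref{sec:linear}).

\paragraph{Notations.}
We write $\|\vx\|$ for the Euclidean norm, $\|\vx\|_{\bs A}^2=\vx^\top\bs A\vx$, and $\ind$ for an indicator. The letters $c,C$ denote positive universal constants that may change between statements. The symbols $\cO$, $\lesssim$, $\asymp$ hide such constants. A tilde also hides logarithms of $\alpha$, $\kappa$, $N$ and the ratio of the initial error to $\varepsilon$.

\section{Related Work}
\paragraph{Accelerated Stochastic Approximation.}
We keep the two-loop architecture of \citet{chen2026}. Our inner loop combines unit momentum with averaging, as in \citet{dieuleveut2017}, and uses two step sizes, as in \citet{jain2018}. Its homogeneous part is the time-rescaled recursion of \citet{varre2022}. Freezing a mini-batch gradient before the inner loop is an idea from streaming SVRG \citep{frostig2015}. Our outer loop is a restarted accelerated stochastic method \citep{lan2012,ghadimi2013}. Such methods were analyzed for noise controlled by the gradient norm by \citet{vaswani2019}, and for noise controlled by the objective value by \citet{woodworth2021}. More recently, \citet{jiang2026} obtained instance-dependent guarantees by variance reduction under a Lipschitz Hessian, which we do not assume. \citet{wan2026} study preconditioned momentum for linear regression with power-law spectra.

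\paragraph{Smoothing and Leverage Scores.}
Smoothing before acceleration goes back to \citet{nesterov2005}, and the stability of implicit stochastic updates is well known \citep{toulis2016,asi2019}. Estimating leverage scores by random projections is due to \citet{spielman2011} and \citet{drineas2012}. \citet{agarwal2020} sample by leverage to speed up offline empirical risk minimization. On the statistical side, leverage scores determine the minimax risk of least squares \citep{mourtada2022}, and \citet{hsu2016} study smooth strongly convex losses with heavy tails. Our contribution is to use leverage as a per-sample smoothing parameter, and to show that this gives the minimax rate in one pass.

\section{Problem Setup}\label{sec:setup}
\subsection{Assumptions}
The following are the three assumptions of \citet{chen2026}.

\begin{assumption}[Loss]\label{as:loss}
For all $z$ and $b$, $0<\mu_\ell\leq\ell''(z,b)\leq L_\ell$, with derivatives taken in $z$.
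\end{assumption}
\begin{assumption}[Second Moment]\label{as:second}
The matrix $\Sg=\E\va\va^\top$ is finite, and $\mu=\lambda_{\min}(\Sg)>0$.
\end{assumption}
\begin{assumption}[Fourth Moment]\label{as:fourth}
With the leverage score $\tau(\va)=\|\va\|_{\Sg^{-1}}^2$,
\[
 \E\big[\|\va\|^2\va\va^\top\big]\preceq R^2\Sg,\qquad \E\big[\tau(\va)\va\va^\top\big]\preceq\tk\Sg .
\]
\end{assumption}

Put $\kappa=R^2/\mu$. Since $\tau\leq\|\va\|^2/\mu$, we may and do take $\tk\leq\kappa$. Jensen's inequality gives $\Sg^2\preceq R^2\Sg$ and $d^2=(\E\tau)^2\leq\E\tau^2\leq d\tk$. Hence
\begin{equation}
 \lambda_{\max}(\Sg)\leq R^2,\qquad 1\leq\E\tau=d\leq\tk,\qquad \E\tau^2\leq\tk^2.\label{eq:basic}
\end{equation}

\subsection{Summary of Problem-Dependent Quantities}
Let $\vx^*$ be the minimizer of $F$ and $\tilde\vx_0$ the initial point. We suppose throughout that $F$ and $\bs Q=\E[\ell'(\va^\top\vx^*,b)^2\va\va^\top]$ are finite.
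\begin{itemize}
\item The \emph{noise level} is $\sigma^2=\tr(\Sg^{-1}\bs Q)/\mu_\ell$. It equals the quantity $\alpha\tr(\bs H^{-1}\bs Q)$ of \citet{chen2026}, where $\bs H=L_\ell\Sg$.
\item The \emph{initial error} is $\Delta_0=\mu_\ell\|\tilde\vx_0-\vx^*\|_\Sg^2\leq2(F(\tilde\vx_0)-F(\vx^*))$.
\item Let $\pi(t)$ be the least number with $\E[\ind_{\tau>t}\va\va^\top]\preceq\pi(t)\Sg$. The \emph{leverage modulus} is
\[
 \omega(m)=\inf_{t>0}\big\{t/m+\pi(t)\big\}.
\]
It is nonincreasing, at most one, and satisfies $\omega(m/C)\leq C\omega(m)$ for $C\geq1$.
\end{itemize}

\begin{remark}[Tails of the Design]\label{rem:tails}
For $1\leq r\leq\infty$, consider the condition
\begin{equation}
 \E[\tau^r\va\va^\top]\preceq\tk^r\Sg\quad(r<\infty),\qquad\tau\leq\tk\ \text{ a.s.}\quad(r=\infty).\label{eq:tail}
\end{equation}
For $r=1$ it is part of Assumption~\ref{as:fourth}, and by Jensen's inequality it becomes stronger as $r$ grows. It implies $\pi(t)\leq(\tk/t)^r$. Balancing the two terms in $\omega$ gives $\omega(m)\leq2(\tk/m)^{r/(r+1)}$, where the exponent is $1$ for $r=\infty$. In particular, $\omega(m)\leq2\sqrt{\tk/m}$ always holds.
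\end{remark}

\section{Leverage-Adaptive Smoothing Algorithm}\label{sec:alg}
The Leverage-Adaptive Smoothing Algorithm (LASA) is a sequence of stages, each given by Algorithm~\ref{alg:stage}. A stage has an integer budget $m$. It builds a smoothed objective suited to that budget and runs an accelerated preconditioned method on it. \emph{In the algorithm and in all proofs we divide the loss by $\mu_\ell$, so that $1\leq\ell''\leq\alpha$.} Every draw uses fresh samples and fresh randomness.

\begin{algorithm}[t]
\caption{One stage of LASA}\label{alg:stage}
\begin{algorithmic}
\Require starting point $\vx_0$, budget $m$
\If{$m<\alpha^2\tk$}\Comment{Leverage sketch}
 \For{$j=1,\dots,J$}
  \State Draw $T$ features $\va_i$ and $T$ standard Gaussian scalars $\zeta_i$
  \State $\bs w_j\gets\mathrm{Solve}\big(T^{-1/2}\sum_i\zeta_i\va_i\big)$
 \EndFor
 \State Define $\hat\tau(\va)=200\med_{j}(\va^\top\bs w_j)^2$ and $\lambda(\va)=\min\{1,\hat\tau(\va)/m\}$
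\Else
 \State Define $\lambda(\va)=0$
\EndIf
\State $\bs z_0\gets\vx_0$
\For{$k=1,\dots,K$}\Comment{Outer loop}
 \State $\bs y_k\gets\frac{k-1}{k+1}\vx_{k-1}+\frac{2}{k+1}\bs z_{k-1}$
 \State Draw $B$ samples; for each, compute the estimate $\tilde g_i$ of \eqref{eq:implicit} at $\vx=\bs y_k$
 \State $\bs p_k\gets\mathrm{Solve}\big(B^{-1}\sum_i\tilde g_i\va_i\big)$\Comment{Inner loop \eqref{eq:inner}}
 \State $\vx_k\gets\bs y_k-h\bs p_k$,\quad $\bs z_k\gets\bs z_{k-1}-\frac{hk}{8}\bs p_k$
\EndFor
\State Draw $m$ samples and set $G\gets\max_i\|\ell'(\va_i^\top\vx_0,b_i)\va_i\|$\Comment{Safeguard}
\State \Return $\vx^+=\vx_K$ if $\|\vx_K-\vx_0\|\leq8\sqrt\alpha\,G/\mu$, and $\vx^+=\vx_0$ otherwise
\end{algorithmic}
\end{algorithm}

\subsection{Inner Loop: A Time-Reversible Linear Solver}
The routine $\mathrm{Solve}(\bs g)$ approximates $\Sg^{-1}\bs g$ from $T$ features, without labels. Starting at $\bs u_0=\bs v_0=\bs 0$, it computes
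\begin{equation}
 \bs r_t=\bs g-\va_t\va_t^\top\bs u_t,\qquad \bs v_{t+1}=\bs v_t+\gamma\bs r_t,\qquad \bs u_{t+1}=\bs u_t+\eta\bs r_t+\bs v_{t+1},\label{eq:inner}
\end{equation}
and returns $\frac1T\sum_{t=0}^{T-1}\bs u_t$. The output equals $\bs S\bs g$ for a random matrix $\bs S$, which is never formed. Label noise is averaged before it enters the solver, and this is why no mis-specification term appears.

\subsection{Outer Loop: Acceleration on a Smoothed Objective}\label{sec:outer}
A sample with high leverage and high curvature makes the gradient very noisy. We therefore replace $\ell'(\va^\top\vx,b)$ by the unique solution $g$ of
\begin{equation}
 g=\ell'\big(\va^\top\vx-\lambda(\va)g,\ b\big).\label{eq:implicit}
\end{equation}
This is the derivative of the Moreau envelope of $\ell(\cdot,b)$ with parameter $\lambda(\va)$.

Equation~\eqref{eq:implicit} need not be solved exactly. Let $g_0=\ell'(\va^\top\vx,b)$. If $g_0=0$ or $\lambda=0$, put $\tilde g=g_0=g$. Otherwise $g/g_0\in[\frac1{1+\alpha},1]$ by the mean value theorem. The map $t\mapsto t-\ell'(\va^\top\vx-\lambda t,b)$ is strictly increasing, so one evaluation of $\ell'$ compares $g$ with any given number. Binary search thus finds the integer $i$ with $2^{-i-1}<g/g_0\leq2^{-i}$ in $\cO(\ln\ln(4\alpha))$ evaluations. Draw $U$ uniformly from $[0,1]$ and put $\tilde g=2^{-i}g_0\ind\{2^{-i}U\leq g/g_0\}$. In all cases,
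\begin{equation}
 \E_U\tilde g=g,\qquad \E_U\tilde g^2\leq2g^2.\label{eq:round}
\end{equation}

\section{Convergence Result and Algorithmic Complexity}
\paragraph{Hyperparameter Choice.}
We have not tried to optimize constants. Let $J$ be the least odd integer with $J\geq80\ln(4\alpha\kappa)$, and let $L=\alpha$. Set
\begin{gather*}
 \eta=\frac{10^{-3}}{R^2},\qquad\gamma=\frac{10^{-3}\eta}{\tk},\qquad T=\big\lceil10^4\sqrt{\kappa\tk}\big\rceil,\\
 h=\frac1{4L},\qquad K=\lceil100\sqrt L\rceil,\qquad B=\lceil42hmK\rceil.
\end{gather*}
Define
\[
 n_0=\sqrt{\alpha\kappa\tk}+\min\big\{\alpha^2\tk,\ \sqrt{\kappa\tk}\ln(4\alpha\kappa)\big\}=\tilde\cO(\sqrt{\alpha\kappa\tk}),\qquad m_0=\lceil64n_0\rceil.
\]
The number of samples read by a stage is
\begin{equation}
 2JT\,\ind_{m<\alpha^2\tk}+K(B+T)+m\ \lesssim\ m+\big(\sqrt L+\ln(4\alpha\kappa)\ind_{m<\alpha^2\tk}\big)\sqrt{\kappa\tk}.\label{eq:cost}
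\end{equation}
For $m\geq m_0$ this is at most $C_1m$, with $C_1$ universal. Given $n\geq8C_1m_0$, LASA first runs $\lfloor n/(2C_1m_0)\rfloor$ stages with budget $m_0$. It then runs stages with budgets $2m_0,4m_0,\dots$ for as long as the budget is at most $n/(4C_1)$. Each stage starts from the output of the previous one. At most $n$ samples are read, and neither $\bs Q$ nor $\Delta_0$ has to be known.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:loss}--\ref{as:fourth}, for every $n\geq Cn_0$ the output $\hat\vx$ of LASA satisfies
\begin{align*}
 \E F(\hat\vx)-F(\vx^*)&\lesssim\big(1+\alpha\,\omega(n)\big)\Big(e^{-cn/n_0}\Delta_0+\frac{\sigma^2}{n}\Big),\qquad\text{where }\omega(n)\leq2\sqrt{\tk/n},\\
 \mu_\ell\,\E\|\hat\vx-\vx^*\|_\Sg^2&\lesssim e^{-cn/n_0}\Delta_0+\frac{\sigma^2}{n}.
\end{align*}
The algorithm makes one pass and stores $\cO(d\ln(4\alpha\kappa))$ numbers. Each sample costs $\cO(d\ln(4\alpha\kappa))$ arithmetic operations and $\cO(\ln\ln(4\alpha))$ evaluations of $\ell'$.
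\end{theorem}

\begin{corollary}[Sample Complexity]\label{cor:main}
LASA has expected excess risk at most $\varepsilon$ with a sample size of
\[
 \cO\bigg(\underbrace{n_0\ln\Big(2+\frac{\alpha\Delta_0}{\varepsilon}\Big)}_{\text{Optimization term}}+\underbrace{N+(\alpha^2\tk)^{1/3}N^{2/3}\vphantom{\Big(}}_{\text{Statistical term}}\bigg),\qquad N=\frac{\sigma^2}{\varepsilon}.
\]
If $\tau\leq\tk$ almost surely, the last summand improves to $\sqrt{\alpha\tk N}$.
\end{corollary}

\paragraph{Statistical Term.}
Both lower bounds hold already for weighted least squares, where $b=(y,w)$ with $w\in\{1,\alpha\}$ and $\ell(z,b)=\frac w2(z-y)^2$. Fix $\alpha\geq1$, $\kappa\geq\tk\geq2$ and $\sigma^2>0$. Let $\cP_r(d)$ be the set of such problems in dimension $d$ that satisfy Assumptions~\ref{as:second}--\ref{as:fourth} with $R^2=\kappa\mu$, condition \eqref{eq:tail}, and $\tr(\Sg^{-1}\bs Q)\leq\sigma^2$.

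\begin{theorem}\label{thm:minimax}
Let $1\leq r\leq\infty$ and $2d\leq\tk\leq n$. Every estimator $\hat\vx$ based on $n$ samples satisfies
\[
 \sup_{\cP_r(d)}\big[\E F(\hat\vx)-F(\vx^*)\big]\geq\frac{\sigma^2}{128\,n}\Big(1+\alpha\,(\tk/n)^{r/(r+1)}\Big).
\]
This remains true if the supremum is restricted to problems with $\|\vx^*\|_\Sg^2\leq\sigma^2/n$.
\end{theorem}

By Remark~\ref{rem:tails}, once the initial error has decayed, LASA is minimax optimal for all $r$ simultaneously. The case $r=1$ explains the term $\alpha^2\tk$ in \eqref{eq:sada}: it is the sample size at which the minimax risk becomes $\cO(\sigma^2/n)$. Below that size the minimax risk is of order $\alpha\sqrt{\tk}\,\sigma^2/n^{3/2}$.

\paragraph{Optimization Term.}
The next bound concerns algorithms that move only along gradients of the current sample.

\begin{definition}[Span Method]
Let $V_0=\{\bs 0\}$ and $V_t=V_{t-1}+\operatorname{span}\{\ell'(\va_t^\top\vx,b_t)\va_t:\vx\in V_{t-1}\}$. A \emph{span method} is an estimator whose output after $n$ samples lies in $V_n$.
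\end{definition}

The scalar coefficients are unrestricted. Strong convexity gives $\va_t\va_t^\top V_{t-1}\subseteq V_t$, and our sketch affects the iterates only through scalars. Hence SGD with or without momentum, streaming SVRG, SADA and LASA are all span methods when started at $\bs 0$.

\begin{theorem}\label{thm:span}
Let $\alpha\kappa\geq32\tk$, $d=\lfloor\tk/2\rfloor$ and $n\leq\frac1{32}\min\{\sqrt{\alpha\kappa\tk},\tk^2\}$. There is a problem in $\cP_\infty(d)\subseteq\cP_1(d)$ on which every span method has $\E F(\hat\vx)-F(\vx^*)\geq\sigma^2/(4\alpha\tk)$.
\end{theorem}

Thus, for $N>4\alpha\tk$ and $32\tk\leq\alpha\kappa\leq\tk^3$, expression \eqref{eq:ours} is the worst-case sample complexity of span methods, up to logarithms in its first term.

\paragraph{Mis-specification Term.}
Removing this term matters even for least squares. Let $\va=\bs e_1$ with a noisy label half of the time, and otherwise let $\va$ be uniform on $\bs e_2,\dots,\bs e_d$ with a noiseless label. Then $\kappa=\tk=1/\mu=2(d-1)$ and $\tr\bs Q=\sigma^2/2$. At $N=d$, the last term of \eqref{eq:sada} has order $d^{4/3}$, while Corollary~\ref{cor:main} gives $\tilde\cO(d)$.

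\section{Proof Sketch}
\subsection{Part I: Analysis of Inner Loop}
One energy inequality, applied separately to the mean and to the fluctuation of \eqref{eq:inner}, shows that $\bs S\bs g$ approximates $\Sg^{-1}\bs g$ with constant relative error. Reversing the order of the samples transposes $\bs S$, which has two consequences. First, $\bs P=\E\bs S$ is symmetric. We can therefore analyze the outer loop in the metric $\bs P^{-1}$, in which the solver is exactly unbiased. Second, the error bound also holds for $\bs S^\top$. This is what makes $(\va^\top\bs w_j)^2$ an estimate of $\tau(\va)$.

\subsection{Part II: Analysis of Outer Loop}
Smoothing with $\lambda\approx\min\{1,\tau/m\}$ produces a convex surrogate $\Psi\geq0$ with
\[
 \E\Psi(\vx^*)\lesssim\frac{\sigma^2}{m},\qquad \E[g^2\tau]\lesssim\sigma^2+m\Psi(\vx),\qquad F(\vx)-F(\vx^*)\lesssim(1+\alpha\omega(m))\Psi(\vx).
\]
By the first bound, the smoothing bias is no larger than the statistical error. The second bound contains no $\alpha$, so $\cO(m)$ labeled samples suffice to control the gradient noise. The third loses exactly the factor that Theorem~\ref{thm:minimax} shows to be unavoidable. The safeguard limits the damage when the sketch fails, so that the final bound holds in expectation.

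\section{Extensions and Discussions}
\subsection{Strictly Linear Time and Memory}\label{sec:linear}
\begin{corollary}\label{cor:linear}
Run LASA with $n_0$ replaced by $\sqrt{\alpha\kappa\tk}+\alpha^2\tk$. It then uses $\cO(d)$ memory, and each sample costs $\cO(d)$ operations and at most one evaluation of $\ell'$. Its sample complexity is
\[
 \cO\Big(\big(\sqrt{\alpha\kappa\tk}+\alpha^2\tk\big)\ln(2+\Delta_0/\varepsilon)+N\Big).
\]
\end{corollary}

\subsection{A Smaller Optimization Term at Moderate Accuracy}
Smoothing also lowers the curvature. Let $\beta$ be a known number with $\E[\ind_{\va\neq\bs 0}\,\va\va^\top/\tau]\preceq\beta\Sg$. The value $\beta=1$ is always valid.

\begin{corollary}\label{cor:beta}
Let $M\geq\tk$ satisfy $(1+\alpha\omega(M))\sigma^2/M\leq\varepsilon$. With $L=\min\{\alpha,2+\beta m\}$ and the budgets given in Appendix~\ref{app:ext}, LASA has expected excess risk at most $\varepsilon$ after
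\[
 \tilde\cO\big(\sqrt{\min\{\alpha,\beta M\}\,\kappa\tk}\big)+\cO(M)
\]
samples. For $\va\sim\mathcal N(\bs 0,\Sg)$ this gives $\tilde\cO\big(\min\{\sqrt{\alpha\kappa d},\kappa\}+N+\sqrt{\alpha dN}\big)$.
\end{corollary}

\subsection{Remaining Questions}
We do not know the optimal optimization term outside the range covered by Theorem~\ref{thm:span}, or for memory-bounded algorithms that are not span methods. We also do not know whether \eqref{eq:ours} can be attained with $\cO(1)$ stored vectors.

\appendix
\section{Organization}
Appendix~\ref{app:inner} treats the solver and the sketch. Appendix~\ref{app:outer} analyzes one stage and proves Theorem~\ref{thm:main} and Corollary~\ref{cor:main}. Appendices~\ref{app:minimax} and~\ref{app:span} prove the lower bounds, and Appendix~\ref{app:ext} proves the extensions. Recall that $\mu_\ell=1$. We use $(\va^\top\bs v)^2\leq\tau(\va)\|\bs v\|_\Sg^2$ without comment. With Assumption~\ref{as:fourth}, it gives
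\begin{equation}
 \E(\va^\top\bs v)^4\leq\tk\|\bs v\|_\Sg^4.\label{eq:kurt}
\end{equation}

\section{Part I: Analysis of Inner Loop}\label{app:inner}
This section establishes the following two lemmas.

\begin{lemma}[Solver]\label{lem:solver}
The matrices $\bs S$ and $\bs S^\top$ have the same law, and for every fixed $\bs g$,
\[
 \E\|\bs S\bs g-\Sg^{-1}\bs g\|_\Sg^2\leq\tfrac1{64}\|\bs g\|_{\Sg^{-1}}^2.
\]
Consequently $\E\|\bs S\bs g\|_\Sg^2\leq\frac{81}{64}\|\bs g\|_{\Sg^{-1}}^2$, and $\bs P=\E\bs S$ is symmetric with $\frac78\Sg^{-1}\preceq\bs P\preceq\frac98\Sg^{-1}$.
\end{lemma}

In a stage that builds a sketch, define the set of badly estimated features and the good event by
\[
 \cB=\big\{\va:\hat\tau(\va)\notin[\tau(\va),1200\tau(\va)]\big\},\qquad \cG=\big\{\E_{\va}[(\tau+\tau^2)\ind_\cB]\leq\alpha^{-2}\big\}.
\]
Both depend only on $\bs w_1,\dots,\bs w_J$. In a stage without a sketch, $\cG$ is the sure event.

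\begin{lemma}[Sketch]\label{lem:sketch}
For each fixed $\va$, $\E\hat\tau(\va)\leq600\tau(\va)$. Moreover, $\bbP(\cG^c)\leq4\alpha^2\tk^2(4\alpha\kappa)^{-10}$.
\end{lemma}

\subsection{Proof of Lemma~\ref{lem:solver}}
\paragraph{Time reversal.}
Let $\bs M_t=\va_t\va_t^\top$ and $\Gamma_j=\eta+\gamma j$. Summing \eqref{eq:inner} gives $\bs u_t=\sum_{i<t}\Gamma_{t-i}(\bs g-\bs M_i\bs u_i)$. Repeated substitution yields the finite sum
\[
 \bs S=\frac1T\sum_{j\geq0}(-1)^j\sum_{T>t_0>\dots>t_{j+1}\geq0}\Big(\prod_{i=0}^{j}\Gamma_{t_i-t_{i+1}}\Big)\bs M_{t_1}\cdots\bs M_{t_j}.
\]
The substitution $t_i'=T-1-t_{j+1-i}$ permutes the index chains and preserves the product of the $\Gamma$'s. Hence $\bs S^\top$ is the same expression with $\bs M_{T-1-t}$ in place of $\bs M_t$. The samples are i.i.d., so the two laws agree.

\paragraph{Energy inequality.}
Let $W(\bs e,\bs v)=\|\bs e-\bs v\|^2+\gamma^{-1}\|\bs v\|_{\Sg^{-1}}^2$. Fix $\bs e,\bs v$ and suppose that $\bs v'=\bs v+\gamma\bs r$ and $\bs e'=\bs e+\eta\bs r+\bs v'$, where $\E\bs r=-\Sg\bs e$. Since $\bs e'-\bs v'=\bs e+\eta\bs r$,
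\begin{align}
 \E W(\bs e',\bs v')&=\|\bs e\|^2-2\langle\bs v,\bs e\rangle+\gamma^{-1}\|\bs v\|_{\Sg^{-1}}^2-2\eta\|\bs e\|_\Sg^2+\E\big[\eta^2\|\bs r\|^2+\gamma\|\bs r\|_{\Sg^{-1}}^2\big]\notag\\
 &\leq W(\bs e,\bs v)-2\eta\|\bs e\|_\Sg^2+\E\big[\eta^2\|\bs r\|^2+\gamma\|\bs r\|_{\Sg^{-1}}^2\big].\label{eq:energy}
\end{align}

\paragraph{Bias upper bound.}
Put $\bs u^*=\Sg^{-1}\bs g$. The means $\E\bs u_t,\E\bs v_t$ follow \eqref{eq:inner} with $\Sg$ in place of $\bs M_t$, so they decouple in an eigenbasis of $\Sg$. Fix a coordinate with eigenvalue $\nu\in[\mu,R^2]$. Let $e_t,v_t,u^*$ denote that coordinate of $\E\bs u_t-\bs u^*$, $\E\bs v_t$ and $\bs u^*$. By the scalar case of \eqref{eq:energy}, each step changes the energy by at most $-\nu e_t^2(2\eta-\eta^2\nu-\gamma)\leq0$. Therefore
\[
 (e_t-v_t)^2+v_t^2/(\gamma\nu)\leq(u^*)^2.
\]
As $\gamma\nu\leq10^{-6}$, we get $|e_t+u^*|\leq2.001|u^*|$, and hence $\|\E\bs u_t\|_\Sg^2\leq5\|\bs u^*\|_\Sg^2$. Also $v_T=-\gamma\nu\sum_{t<T}e_t$ and $\gamma\mu T^2\geq100$, so $(\frac1T\sum_{t<T}e_t)^2\leq(u^*)^2/100$. Multiplying by $\nu$ and summing over coordinates,
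\begin{equation}
 \|\bs P\bs g-\bs u^*\|_\Sg^2\leq0.01\|\bs u^*\|_\Sg^2.\label{eq:bias}
\end{equation}

\paragraph{Variance upper bound.}
The centered variables $\tilde{\bs u}_t=\bs u_t-\E\bs u_t$ and $\tilde{\bs v}_t=\bs v_t-\E\bs v_t$ start at zero. They follow the recursion in \eqref{eq:energy} with $\tilde{\bs r}_t=-\Sg\tilde{\bs u}_t-(\bs M_t-\Sg)\bs u_t$, whose last term has conditional mean zero. Let $f_t=\E\|\tilde{\bs u}_t\|_\Sg^2$, so that $\E\|\bs u_t\|_\Sg^2\leq f_t+5\|\bs u^*\|_\Sg^2$. Assumption~\ref{as:fourth} and \eqref{eq:basic} give
\[
 \E\|\tilde{\bs r}_t\|^2\leq R^2\big(2f_t+5\|\bs u^*\|_\Sg^2\big),\qquad \E\|\tilde{\bs r}_t\|_{\Sg^{-1}}^2\leq\tk\big(2f_t+5\|\bs u^*\|_\Sg^2\big).
\]
Sum \eqref{eq:energy} over $t<T$, using $W\geq0$ and $\eta^2R^2+\gamma\tk=0.002\eta$:
\[
 2\sum_{t<T}f_t\leq0.002\sum_{t<T}\big(2f_t+5\|\bs u^*\|_\Sg^2\big).
\]
By convexity, $\E\|(\bs S-\bs P)\bs g\|_\Sg^2\leq\frac1T\sum_{t<T}f_t\leq0.0051\|\bs u^*\|_\Sg^2$. Adding \eqref{eq:bias} proves the main bound, since $0.0151<1/64$. Minkowski's inequality gives the bound on $\E\|\bs S\bs g\|_\Sg^2$. Finally, $\bs P$ is symmetric by time reversal, and \eqref{eq:bias} shows that $\Sg^{1/2}\bs P\Sg^{1/2}-\bs I$ has spectral norm at most $1/8$.\qed

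\subsection{Proof of Lemma~\ref{lem:sketch}}
Fix $\va\neq\bs 0$; the case $\va=\bs 0$ is trivial. Write one sketch vector as $\bs w=\bs S\,T^{-1/2}\sum_i\zeta_i\va_i$, and put $\bs q=\bs S^\top\va$. Conditionally on $\bs S$ and the $\va_i$, the variable $\va^\top\bs w$ is a centered Gaussian with variance $Y=\frac1T\sum_i(\va_i^\top\bs q)^2$.

By Lemma~\ref{lem:solver}, $\bs q$ has the law of $\bs S\va$. Hence $\E(\va^\top\bs w)^2=\E\|\bs q\|_\Sg^2\leq\frac{81}{64}\tau$, and $\bbP((\va^\top\bs w)^2>6\tau)\leq\frac14$. The median of nonnegative numbers is at most twice their average, so $\E\hat\tau\leq600\tau$.

For the lower tail we combine three estimates.
\begin{itemize}
\item By Markov's inequality, $\bbP(\|\bs q\|_\Sg^2<\tau/4)\leq\bbP(\|\bs q-\Sg^{-1}\va\|_\Sg^2>\tau/4)\leq1/16$.
\item The $\va_i$ are independent of $\bs q$. By Chebyshev's inequality and \eqref{eq:kurt}, $\bbP(Y<\frac12\|\bs q\|_\Sg^2)\leq4\tk/T\leq0.0004$.
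\item A standard Gaussian lies in $(-\frac15,\frac15)$ with probability at most $0.16$.
\end{itemize}
Together they give $\bbP((\va^\top\bs w)^2<\tau/200)\leq\frac14$. Hoeffding's inequality over the $J$ independent vectors now yields $\bbP(\va\in\cB)\leq2e^{-J/8}\leq2(4\alpha\kappa)^{-10}$. Since $\E(\tau+\tau^2)\leq2\tk^2$, Fubini's theorem and Markov's inequality give the bound on $\bbP(\cG^c)$.\qed

\section{Part II: Analysis of Outer Loop}\label{app:outer}
The theorem follows from the next lemma. To cover Corollary~\ref{cor:beta} as well, we allow both $L=\alpha$ and $L=\min\{\alpha,2+\beta m\}$.

\begin{lemma}[One Stage]\label{lem:stage}
Let $m\geq64\tk$, fix $\vx_0$, and put $D=\|\vx_0-\vx^*\|_\Sg$. For a universal constant $C_2$, the output of Algorithm~\ref{alg:stage} satisfies
\[
 \E\|\vx^+-\vx^*\|_\Sg^2\leq\frac{D^2}8+\frac{C_2\sigma^2}{m},\qquad \E F(\vx^+)-F(\vx^*)\lesssim\big(1+\alpha\omega(m)\big)\Big(D^2+\frac{\sigma^2}m\Big).
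\]
\end{lemma}

We keep these hypotheses until the lemma is proved in Appendix~\ref{app:safe}.

\subsection{Properties of the Smoothed Objective}
For a sample $(\va,b)$, write
\[
 s=\ell'(\va^\top\vx^*,b),\qquad\delta=\va^\top(\vx-\vx^*),\qquad\phi(v)=\ell(\va^\top\vx^*+v,b)-\ell(\va^\top\vx^*,b)-sv.
\]
Then $\E[s\va]=\bs 0$, $\E[s^2\tau]=\sigma^2$, $\frac12v^2\leq\phi(v)\leq\frac\alpha2v^2$, and $F(\vx)-F(\vx^*)=\E\phi(\delta)$. With $\lambda=\lambda(\va)\in[0,1]$ and $g$ from \eqref{eq:implicit}, put
\[
 u=\delta-\lambda g,\qquad q=\phi'(u)=g-s,\qquad \psi(\delta)=\phi(u)+\tfrac\lambda2(q^2+s^2),\qquad\rho=\min\{\alpha,1/\lambda\}.
\]

\begin{lemma}\label{lem:scalar}
For every sample and every $\delta$:
\begin{enumerate}
\item[(a)] $\psi'=g-s$ and $0\leq\psi''\leq\rho$;
\item[(b)] $\psi(0)\leq\lambda s^2$ and $|g|\leq|s|+\rho|\delta|$;
\item[(c)] $\lambda g^2\leq4\psi(\delta)$ and $\delta^2\leq6\psi(\delta)$;
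\item[(d)] $\phi(\delta)\leq(3+2\alpha\lambda)\psi(\delta)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) From $u+\lambda\phi'(u)=\delta-\lambda s$ we get $du/d\delta=1/(1+\lambda\phi''(u))$. The chain rule gives $\psi'=q$ and $\psi''=\phi''(u)/(1+\lambda\phi''(u))$.

(b) At $\delta=0$, convexity gives $\phi(u)\leq qu=-\lambda q(q+s)$. Hence $\psi(0)\leq\lambda s^2-\frac\lambda2(q+s)^2$. At the same point, the mean value theorem gives $g=s/(1+\lambda\xi)$ for some $\xi\in[1,\alpha]$, so $|g|\leq|s|$. By (a), $g$ is $\rho$-Lipschitz in $\delta$.

(c) We have $\lambda g^2\leq2\lambda(q^2+s^2)\leq4\psi$. Since $\lambda\leq1$, also $\delta^2=(u+\lambda q+\lambda s)^2\leq3(u^2+\lambda q^2+\lambda s^2)\leq6\psi$.

(d) By smoothness, $\phi(\delta)\leq\phi(u)+\lambda q(q+s)+\frac\alpha2\lambda^2g^2$. The first two terms sum to at most $3\psi$. The last is at most $2\alpha\lambda\psi$ by (c).
\end{proof}

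Fix the sketch and define $\Psi(\vx)=\E_{\va,b}\,\psi(\va^\top(\vx-\vx^*))$. Since $\lambda\leq200\tau\max_j\|\bs w_j\|_\Sg^2/m$, parts (a) and (b) show that $\Psi$ is finite and convex, with $\nabla\Psi(\vx)=\E[g\va]$. Parts (b), (c) and Lemma~\ref{lem:sketch} give
\begin{equation}
 \|\vx-\vx^*\|_\Sg^2\leq6\Psi(\vx),\qquad \E_{\text{sketch}}\Psi(\vx^*)\leq600\sigma^2/m.\label{eq:growth}
\end{equation}

\begin{lemma}\label{lem:surrogate}
On $\cG$, the function $\Psi$ is $L$-smooth with respect to $\|\cdot\|_\Sg$, and for every $\vx$,
\begin{align}
 \E_{\va,b}[g^2\tau]&\leq2\sigma^2+28m\Psi(\vx),\label{eq:noise}\\
 F(\vx)-F(\vx^*)&\leq\big(6+2400\,\alpha\omega(m)\big)\Psi(\vx).\label{eq:transfer}
\end{align}
\end{lemma}
\begin{proof}
Write $D_x=\|\vx-\vx^*\|_\Sg$. Smoothness with constant $\alpha$ always holds, because $\rho\leq\alpha$.

Suppose first that $m\geq\alpha^2\tk$. Then $\lambda=0$ and $\Psi=F-F(\vx^*)$, which gives \eqref{eq:transfer}. Lemma~\ref{lem:scalar}(b) gives $\E[g^2\tau]\leq2\sigma^2+2\alpha^2\tk D_x^2$, and \eqref{eq:noise} follows from \eqref{eq:growth}. Cauchy--Schwarz applied to $(\va^\top\bs v)^2=(\va^\top\bs v)\tau^{1/2}\cdot(\va^\top\bs v)\tau^{-1/2}$ shows $\beta\tk\geq1$. So both choices of $L$ equal $\alpha$.

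Now let $m<\alpha^2\tk$. For nonzero $\va\notin\cB$ we have $\rho\leq1+m/\tau$. Therefore
\[
 \E[\rho\,\va\va^\top]\preceq\big(1+\beta m+\alpha\E[\tau\ind_\cB]\big)\Sg\preceq(2+\beta m)\Sg,
\]
which proves smoothness.

For \eqref{eq:noise}, note that $\va\notin\cB$ implies $\lambda\geq\tau/m$ or $\lambda=1$. Lemma~\ref{lem:scalar}(b),(c) gives
\[
 g^2\tau\leq\begin{cases}4m\psi&\text{if }\lambda\geq\tau/m,\\ 2s^2\tau+2\delta^2\tau&\text{if }\lambda=1,\\ 2s^2\tau+2\alpha^2\tau^2D_x^2&\text{if }\va\in\cB.\end{cases}
\]
Thus $\E[g^2\tau]\leq2\sigma^2+4m\Psi(\vx)+2(\tk+1)D_x^2$. Now use $\tk+1\leq2m$ and \eqref{eq:growth}.

For \eqref{eq:transfer}, fix $t>0$. If $\va\notin\cB$ and $\tau\leq t$, then $\lambda\leq1200t/m$, and we apply Lemma~\ref{lem:scalar}(d). Otherwise we use $\phi(\delta)\leq\frac\alpha2\delta^2$. This gives
\[
 F(\vx)-F(\vx^*)\leq\Big(3+\frac{2400\alpha t}{m}\Big)\Psi(\vx)+\frac\alpha2\big(\pi(t)+\alpha^{-2}\big)D_x^2.
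\]
Apply \eqref{eq:growth} and take the infimum over $t$.
\end{proof}

\subsection{Convergence of the Accelerated Iteration}
\begin{lemma}\label{lem:acc}
Conditionally on any sketch in $\cG$, $\ \E\Psi(\vx_K)\leq D^2/128+2\Psi(\vx^*)+\sigma^2/m$.
\end{lemma}
\begin{proof}
Let $\E_k$ denote expectation given everything before iteration $k$. Put $\nabla_k=\nabla\Psi(\bs y_k)$ and $X_k=\|\nabla_k\|_{\Sg^{-1}}^2$. The solver is independent of the mini-batch. By Lemma~\ref{lem:solver}, \eqref{eq:round} and \eqref{eq:noise},
\begin{equation}
 \E_k\bs p_k=\bs P\nabla_k,\qquad\E_k\|\bs p_k\|_\Sg^2\leq\frac{81}{64}\Big(X_k+\frac{4\sigma^2+56m\Psi(\bs y_k)}{B}\Big).\label{eq:oracle}
\end{equation}
In particular, all iterates have finite second moments.

Let $c_k=hk/8$ and $A_k=\sum_{i\leq k}c_i=hk(k+1)/16$. Then $c_k^2\leq hA_k/4$ and $A_k\bs y_k=A_{k-1}\vx_{k-1}+c_k\bs z_{k-1}$. Smoothness, convexity, and the update of $\bs z_k$ with $\bs P^{-1}\preceq\frac87\Sg$ give, respectively,
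\begin{align*}
 A_k\E_k\Psi(\vx_k)&\leq A_k\Psi(\bs y_k)-\tfrac78hA_kX_k+\tfrac18hA_k\E_k\|\bs p_k\|_\Sg^2,\\
 A_k\Psi(\bs y_k)&\leq A_{k-1}\Psi(\vx_{k-1})+c_k\Psi(\vx^*)+c_k\langle\nabla_k,\bs z_{k-1}-\vx^*\rangle,\\
 \tfrac12\E_k\|\bs z_k-\vx^*\|_{\bs P^{-1}}^2&\leq\tfrac12\|\bs z_{k-1}-\vx^*\|_{\bs P^{-1}}^2-c_k\langle\nabla_k,\bs z_{k-1}-\vx^*\rangle+\tfrac17hA_k\E_k\|\bs p_k\|_\Sg^2.
\end{align*}
Define $\cE_k=A_k\Psi(\vx_k)+\frac12\|\bs z_k-\vx^*\|_{\bs P^{-1}}^2$. Add the three inequalities, and use \eqref{eq:oracle}, $(\frac18+\frac17)\frac{81}{64}\leq\frac38$ and $B\geq42hmK$:
\[
 \E_k\cE_k\leq\cE_{k-1}+c_k\Psi(\vx^*)+A_k\Big(-\frac h2X_k+\frac{\sigma^2}{28mK}+\frac{\Psi(\bs y_k)}{2K}\Big).
\]
Convexity also gives $\Psi(\bs y_k)\leq\E_k\Psi(\vx_k)+\frac98hX_k$. After this substitution the coefficient of $X_k$ is still negative, so
\[
 \Big(1-\frac1{2K}\Big)\E\cE_k\leq\E\cE_{k-1}+c_k\Psi(\vx^*)+\frac{A_K\sigma^2}{28mK}.
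\]
Since $(1-\frac1{2K})^K\geq\frac12$ and $\cE_0\leq\frac47D^2$, we obtain
\[
 A_K\E\Psi(\vx_K)\leq\frac87D^2+2A_K\Psi(\vx^*)+\frac{A_K\sigma^2}{14m}.
\]
Finally, $A_K\geq K^2/(64L)\geq156$.
\end{proof}

\subsection{The Safeguard and Proof of Lemma~\ref{lem:stage}}\label{app:safe}
We first bound the contribution of the event that the safeguard radius is too small.

\begin{lemma}\label{lem:safe}
Let $\cZ=\{G\leq\sqrt\mu D/4\}$. Then
\[
 \bbP(\cZ)D^2\leq\frac{D^2}{32}+\frac{2\sigma^2}m,\qquad\bbP(\cZ)\big(F(\vx_0)-F(\vx^*)\big)\leq\big(1+\alpha\omega(m)\big)D^2+\frac{\sigma^2}m.
\]
\end{lemma}
\begin{proof}
Let $\cA$ be the set of samples with $\|\ell'(\va^\top\vx_0,b)\va\|\leq\sqrt\mu D/4$, and let $p=\bbP(\cA^c)$. Then $\bbP(\cZ)\leq e^{-mp}$. Put $\delta=\va^\top(\vx_0-\vx^*)$. On $\cA$ we have $(\phi'(\delta)+s)\delta\leq D^2/4$, because $\|\vx_0-\vx^*\|\leq D/\sqrt\mu$. Using $\E[s\delta]=0$ and Cauchy--Schwarz,
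\begin{equation}
 \E[\phi'(\delta)\delta\,\ind_\cA]\leq\frac{D^2}4+\E[s\delta\,\ind_{\cA^c}]\leq\frac{D^2}4+\sqrt p\,\sigma D\leq\frac{D^2}2+p\sigma^2.\label{eq:onA}
\end{equation}
Both $\delta^2$ and $\phi(\delta)$ are at most $\phi'(\delta)\delta$.

If $p>1/(16\tk)$, then $\bbP(\cZ)\leq e^{-4}<1/32$. Otherwise \eqref{eq:kurt} gives $\E[\delta^2\ind_{\cA^c}]\leq\sqrt{p\tk}\,D^2\leq D^2/4$. Adding \eqref{eq:onA} and using $\E\delta^2=D^2$ yields $D^2\leq4p\sigma^2$. As $pe^{-mp}\leq1/(2m)$, the first claim follows.

For every $t>0$ we have $\E[\delta^2\ind_{\cA^c}]\leq(pt+\pi(t))D^2$. This expectation is therefore at most $(1+mp)\omega(m)D^2$. With \eqref{eq:onA},
\[
 F(\vx_0)-F(\vx^*)\leq\frac{D^2}2+p\sigma^2+\frac\alpha2(1+mp)\omega(m)D^2.
\]
Multiply by $e^{-mp}$ and use $(1+mp)e^{-mp}\leq1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stage}]
Let $f$ be either $\|\cdot-\vx^*\|_\Sg^2$ or $F-F(\vx^*)$. Suppose that $\vx_K$ is rejected and $\cZ$ does not occur. Then $\|\vx_K-\vx_0\|_\Sg\geq8\sqrt\alpha\,G/\sqrt\mu\geq2\sqrt\alpha D$, so $\|\vx_K-\vx^*\|_\Sg\geq\sqrt\alpha D$. Since $1\leq\ell''\leq\alpha$, this implies $f(\vx_0)\leq f(\vx_K)$ for both choices of $f$. Therefore
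\begin{equation}
 \E f(\vx^+)\leq\E[f(\vx_K)\ind_\cG]+\bbP(\cZ)f(\vx_0)+\E[f(\vx^+)\ind_{\cG^c}].\label{eq:split}
\end{equation}

For the first term, Lemma~\ref{lem:acc} and \eqref{eq:growth} give $\E[\Psi(\vx_K)\ind_\cG]\leq D^2/128+1201\sigma^2/m$. We pass from $\Psi$ to $f$ by \eqref{eq:growth} or \eqref{eq:transfer}. The second term is bounded in Lemma~\ref{lem:safe}.

The third term vanishes unless $m<\alpha^2\tk$. The safeguard and \eqref{eq:basic} ensure
\[
 f(\vx^+)\leq\alpha\|\vx^+-\vx^*\|_\Sg^2\leq\alpha\big(2D^2+128\alpha R^2G^2/\mu^2\big).
\]
The variable $G$ is independent of the sketch. Using $\|\va\|^2\leq R^2\tau$ and Assumption~\ref{as:fourth},
\[
 \E G^2\leq m\E\|\ell'(\va^\top\vx_0,b)\va\|^2\leq2mR^2(\sigma^2+\alpha^2D^2).
\]
By Lemma~\ref{lem:sketch}, $m<\alpha^2\tk$ and $\tk\leq\kappa$,
\[
 \E[f(\vx^+)\ind_{\cG^c}]\leq258\alpha^4\kappa^2m^2\,\bbP(\cG^c)\Big(D^2+\frac{\sigma^2}m\Big)\leq\frac{1032}{4^{10}}\Big(D^2+\frac{\sigma^2}m\Big)\leq\frac1{64}\Big(D^2+\frac{\sigma^2}m\Big).
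\]
Substituting the three bounds into \eqref{eq:split} proves both claims. For the squared distance, the coefficient of $D^2$ is $\frac6{128}+\frac1{32}+\frac1{64}<\frac18$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
Let $m_i$ and $\tilde\vx_i$ be the budget and output of stage $i\geq1$. Then $m_{i+1}\leq2m_i$ and $m_i\geq m_0\geq64\tk$. Apply Lemma~\ref{lem:stage} conditionally on the earlier stages. Since $\frac18\cdot\frac{2}{m_i}+\frac1{m_{i+1}}\leq\frac2{m_{i+1}}$, induction gives
\begin{equation}
 \E\|\tilde\vx_i-\vx^*\|_\Sg^2\leq8^{-i}\Delta_0+2C_2\sigma^2/m_i.\label{eq:dist}
\end{equation}
If $I$ is the last stage, the second part of Lemma~\ref{lem:stage} and \eqref{eq:dist} for $i=I-1$ give
\begin{equation}
 \E F(\tilde\vx_I)-F(\vx^*)\lesssim\big(1+\alpha\omega(m_I)\big)\big(8^{-I}\Delta_0+\sigma^2/m_I\big).\label{eq:risk}
\end{equation}
The schedule has $I\geq n/(2C_1m_0)\gtrsim n/n_0$ and $m_I>n/(8C_1)$. In particular $\omega(m_I)\leq8C_1\omega(n)$, and both bounds follow.

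The algorithm stores the $J$ sketch vectors and a constant number of others, because every sum and maximum can be accumulated as the samples arrive. Evaluating $\lambda(\va)$ costs $\cO(Jd)$ operations. The evaluations of $\ell'$ were counted in Section~\ref{sec:outer}.\qed

\subsection{Proof of Corollary~\ref{cor:main}}
Since $\omega\leq1$, Theorem~\ref{thm:main} bounds the risk by a constant times
\[
 \alpha e^{-cn/n_0}\Delta_0+\frac{\sigma^2}{n}+\frac{\alpha\sqrt{\tk}\,\sigma^2}{n^{3/2}}.
\]
At the stated sample size, each summand is at most a small constant times $\varepsilon$. If $\tau\leq\tk$, then $\omega(n)\leq\tk/n$, and the last summand becomes $\alpha\tk\sigma^2/n^2$.\qed

\section{Worst-case Optimality of Statistical Term}\label{app:minimax}
We prove Theorem~\ref{thm:minimax} by Assouad's method \citep[Chapter~2]{tsybakov2009}. The idea is to place much of the curvature of $F$ on samples that are too rare to be observed reliably.

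\paragraph{Data Generating Process.}
Let $p=d/(4n)\leq1/8$, $\theta^2=\sigma^2/(2dn)$ and $\vx^*\in\{\pm\theta\}^d$. Define $A\geq1$ by $pA^{2r+2}=\frac12(\tk/d)^r$ if $r<\infty$, and by $A^2=\tk/d$ if $r=\infty$. In both cases
\begin{equation}
 \tfrac14(\tk/n)^{r/(r+1)}\leq pA^2\leq1.\label{eq:pA}
\end{equation}
Draw $i$ uniformly from $\{1,\dots,d\}$, and generate the sample as follows.
\begin{itemize}
\item With probability $1-p$: $\va=\sqrt d\,\bs e_i$, $w=1$ and $y\sim\mathcal N(\va^\top\vx^*,\sigma^2/d)$.
\item With probability $p$: $\va=A\sqrt d\,\bs e_i$, $w=\alpha$ and $y=\va^\top\vx^*$.
\end{itemize}

\paragraph{Membership in the Class.}
We have $\Sg=\mu\bs I$ with $\mu=1-p+pA^2\in[1,2]$, and $\bs Q=(1-p)\sigma^2\bs I/d$. So $\tr(\Sg^{-1}\bs Q)\leq\sigma^2$ and $\|\vx^*\|_\Sg^2\leq\sigma^2/n$. For finite $r$,
\[
 \E[\tau^r\va\va^\top]\preceq d^r(1+pA^{2r+2})\bs I\preceq\tk^r\Sg.
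\]
For $r=\infty$, $\tau\leq dA^2=\tk$. Thus \eqref{eq:tail} holds. It implies both parts of Assumption~\ref{as:fourth}, because $\|\va\|^2=\mu\tau$ and $\tk\leq\kappa$. The excess risk is
\begin{equation}
 F(\vx)-F(\vx^*)=\tfrac12(1-p+\alpha pA^2)\|\vx-\vx^*\|^2.\label{eq:hardrisk}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
Take two values of $\vx^*$ that differ only in coordinate $i$. The two Gaussian label laws at that coordinate have Hellinger affinity $\exp(-d^2\theta^2/(2\sigma^2))=e^{-p}$. So the laws of one sample have affinity at least
\[
 1-\frac1d+\frac{(1-p)e^{-p}}d\geq1-\frac{2p}d=1-\frac1{2n}.
\]
The laws $P_+,P_-$ of $n$ samples therefore have affinity $\int\sqrt{dP_+dP_-}\geq\frac12$. By Cauchy--Schwarz, $\int\min(dP_+,dP_-)\geq\frac12(\int\sqrt{dP_+dP_-})^2\geq\frac18$. Since $(t-\theta)^2+(t+\theta)^2\geq2\theta^2$ for all $t$,
\[
 \tfrac12\big[\E_+(\hat x_i-\theta)^2+\E_-(\hat x_i+\theta)^2\big]\geq\theta^2/8.
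\]
Average over the other coordinates and sum over $i$. Some $\vx^*$ then has $\E\|\hat\vx-\vx^*\|^2\geq d\theta^2/8=\sigma^2/(16n)$. Combining this with \eqref{eq:pA} and \eqref{eq:hardrisk} proves the theorem.
\end{proof}

\section{Worst-case Optimality of Optimization Term}\label{app:span}
We adapt the chain construction of \citet{nesterov2018}, used for incremental methods by \citet{lan2018}. Here the length of the chain is produced jointly by the design and the loss.

\paragraph{Data Generating Process.}
Let $\chi=\kappa/(4d)\geq\frac12$ and $\nu=(\alpha\chi)^{-1/2}\leq\frac14$. Choose $\theta>0$ so that $E_0=\alpha\nu\theta^2/(2d)$ equals $\sigma^2/(2\alpha\tk)$. With $\bs e_0=\bs 0$, let $(\va,y,w)$ be uniform on the $2d$ atoms
\[
 (\bs e_j-\bs e_{j-1},\ \theta\,\ind_{j=1},\ \alpha)\quad\text{and}\quad(\chi^{-1/2}\bs e_j,\ 0,\ 1),\qquad j=1,\dots,d.
\]
Every atom has $\va\va^\top\preceq2d\,\Sg$, so $\tau\leq2d\leq\tk$. Also $\mu\geq1/(2d\chi)=2/\kappa$, so $\|\va\|^2\leq2\leq\kappa\mu$. With the convention $x_0=\theta$,
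\[
 F(\vx)=\frac{\alpha}{4d}\sum_{j=1}^d\big[(x_j-x_{j-1})^2+\nu^2x_j^2\big].
\]

\begin{proof}[Proof of Theorem~\ref{thm:span}]
Let $l=\lceil1/\nu\rceil\leq2/\nu$. At the point $x_j=\theta\max\{1-j/l,0\}$, the sum above is at most $\theta^2(1/l+\nu^2l/3)\leq2\nu\theta^2$. Hence $F(\vx^*)\leq E_0$. Since $(\ell')^2\leq2\alpha\ell$, we get $\tr(\Sg^{-1}\bs Q)\leq2\alpha\tk E_0=\sigma^2$. So the problem lies in $\cP_\infty(d)$.

Let $k=\min\{d,\lfloor1/(4\nu)\rfloor\}\geq1$. If $x_k=0$, Cauchy--Schwarz bounds the sum from below by $\theta^2/k\geq4\nu\theta^2$. In that case $F(\vx)-F(\vx^*)\geq E_0$.

Let $j_t$ be the least $j\geq0$ with $V_t\subseteq\operatorname{span}\{\bs e_1,\dots,\bs e_j\}$. Suppose $j_{t-1}=j<d$. Among the atoms that involve a coordinate beyond $j$, all except the one with $\va=\bs e_{j+1}-\bs e_j$ have zero gradient throughout $V_{t-1}$. So $j_t$ increases by at most one, and does so with probability at most $1/(2d)$. Hence $\E j_n\leq n/(2d)$. As $d\geq\tk/4$,
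\[
 dk\geq\min\Big\{d^2,\frac{d}{8\nu}\Big\}=\min\Big\{d^2,\frac{\sqrt{\alpha\kappa d}}{16}\Big\}\geq n.
\]
By Markov's inequality, $j_n<k$ with probability at least $\frac12$, and then $\hat x_k=0$. The expected excess risk is thus at least $E_0/2=\sigma^2/(4\alpha\tk)$.
\end{proof}

\section{Extensions of LASA}\label{app:ext}
\begin{proof}[Proof of Corollary~\ref{cor:linear}]
Every budget is now at least $\alpha^2\tk$. No sketch is built, and $\tilde g$ is an ordinary derivative. The proof of Theorem~\ref{thm:main} uses only that $m_0\geq64\tk$, that $m_0\asymp n_0$, and that a stage reads at most $C_1m$ samples. It therefore applies with the new $n_0$. Finally, $\alpha\omega(n)\leq2$ for $n\geq\alpha^2\tk$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:beta}]
Since $\omega\leq1$, the hypothesis also holds at $\tk+2\alpha N$, so we may assume that $M$ is at most this value. Take $m_0=\lceil64\tk\rceil$. Run $\lceil\ln(2+C\alpha\Delta_0/\varepsilon)\rceil$ stages with this budget, and then double the budget until it exceeds $CM$. Inequality~\eqref{eq:risk} holds for this schedule. It bounds the risk by $\varepsilon$ when $C$ is large enough.

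There are logarithmically many stages. Each has $L\lesssim\min\{\alpha,\beta M\}$, since $\beta M\geq\beta\tk\geq1$. The initial budgets are $\cO(\sqrt{\kappa\tk})$, and the doubled budgets sum to $\cO(M)$. Summing \eqref{eq:cost} proves the first claim.

For Gaussian features, rotational invariance gives $\beta=1/d$, $\tk=d+2$, and
\[
 \pi(t)=\frac{\E[\tau\ind_{\tau>t}]}{d}=\bbP(\chi^2_{d+2}>t)\leq2^{(d+2)/2}e^{-t/4}.
\]
Taking $t=2(d+2)+4\ln m$ yields $\omega(m)\lesssim(d+\ln m)/m$. So we may take $M=\tilde\cO(d+N+\sqrt{\alpha dN})$. The second claim follows from $\sqrt{\beta M\kappa\tk}\lesssim\kappa+M$ and $d\leq\kappa$.
\end{proof}

\end{document}
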